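\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{convention}{Convention}

\def\d{\,\mathrm{d}}
\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\tk{\widetilde k}
\def\tr{\widetilde r}

\begin{document}

\title{Sharp conditions for monotone decay in mean square of delay geometric Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give necessary and sufficient conditions for monotone exponential decay in mean square of the solution of
$\mathrm{d}w(t)=-w(t-\tau)\d t+\sigma w(t-\tau)\d B_t$ with constant nonzero initial datum.
For $\tau\le 1/e$ the condition is $\sigma^2\le 2(1-\tau)$.
For $\sigma^2\ge 1/10$ it is an explicit algebraic bound on $\tau$.
In the remaining cases it reduces to nonnegativity of finitely many polynomials on bounded intervals.
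Noise can keep the mean square monotone although the mean oscillates.
The largest delay for which this happens is an algebraic number $\tau_*\approx 0.7204$, and the least $\sigma^2$ required is asymptotic to
$\frac{2\sqrt2}{3\pi e}(e\tau-1)^{5/2}$ as $\tau\downarrow 1/e$.
The proofs combine a renewal equation with log-concavity of the fundamental solution up to its first zero.
\end{abstract}

\maketitle

\textbf{Mathematics Subject Classification}: 34K11, 34K25, 34K50, 60H10

\section{Introduction}\label{sec:intro}

In geometric Brownian motion, both the drift and the volatility are proportional to the present state.
If they react to the state with a time lag $\tau>0$, and time is scaled so that the restoring drift has unit rate, we obtain the It\^o equation
\begin{equation}\label{eq:main}
 \mathrm{d}w(t)=-w(t-\tau)\d t+\sigma w(t-\tau)\d B_t ,
\end{equation}
where $B$ is a standard Wiener process and $\sigma\ge0$.
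The mean of $w$ solves
\begin{equation}\label{eq:u}
 \dot u(t)=-u(t-\tau).
\end{equation}
Let $r$ be the fundamental solution of \eqref{eq:u}, that is, $r=0$ on $(-\infty,0)$, $r(0)=1$, and $r$ solves \eqref{eq:u} for $t>0$.
The following facts are classical \cite{GL,Smith}.
\begin{itemize}
\item If $\tau\le e^{-1}$, then $r$ is positive on $[0,\infty)$.
\item If $\tau>e^{-1}$, then $r$ oscillates.
\item $r$ tends to zero, exponentially fast, if and only if $\tau<\pi/2$.
\end{itemize}
We ask what becomes of the thresholds $\pi/2$ and $e^{-1}$ for the mean square $\E[w(t)^2]$, when the initial datum is a nonzero constant.

For the first threshold the answer is known.
Let $\tau<\pi/2$. Appleby, Mao and Riedle \cite{AMR} proved that the mean square tends to zero exactly when $\sigma^2\int_0^\infty r^2\d t<1$.
The integral is the stationary variance of the delayed Langevin equation, which was computed by K\"uchler and Mensch \cite{KM}.
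The resulting condition is $\sigma^2<2\cos\tau/(1+\sin\tau)$.
Second moment stability of more general linear equations is studied in \cite{AL,AT,MN,WLL}.

The second threshold concerns monotonicity, which depends on the solution at all times.
The closest earlier work, and the best result we know of, is due to Ha\v{s}kovec \cite{H}.
By a forward-backward estimate he showed that the mean square decays monotonically and exponentially if, for some $\mu>1$,
\begin{equation}\label{cond:H}
 2e^{\mu\tau}+\sigma^2e^{2\mu\tau}<2\mu,\qquad
 (\sqrt\tau+\sigma)\Bigl(\frac{e^{2\mu\tau}-1}{2\mu}\Bigr)^{1/2}+\frac{\sigma^2}2<1 .
\end{equation}
These conditions are only sufficient, and they force $\tau<e^{-1}$.
For the same equation and initial datum, we replace them by conditions that are necessary and sufficient.
The region of monotone decay turns out to contain delays almost twice as large as $e^{-1}$.

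Section \ref{sec:main} states the two theorems and compares them with \eqref{cond:H}.
Section \ref{sec:explicit} proves the explicit conditions.
Section \ref{sec:weak} treats weak noise in the oscillatory regime, where we also need the characteristic roots of \eqref{eq:u}.

\section{Main results}\label{sec:main}

We consider \eqref{eq:main} with $w\equiv w_0\neq0$ on $[-\tau,0]$, where $w_0$ is deterministic. By linearity we take $w_0=1$. We write
\[
 a:=\sigma^2,\qquad m(t):=\E[w(t)^2],\qquad T:=\inf\{t>0:\ r(t)=0\}\in(\tau,\infty].
\]
Thus $T$ depends only on $\tau$, and $T<\infty$ exactly when $\tau>e^{-1}$.
Since $r=1$ on $[0,\tau]$, the mean of $w(t)$ is $r(t+\tau)$.
We use the following known results.

\begin{proposition}[{\cite[Theorems 3.1 and 3.2(a)]{AMR}, \cite{KM}}]\label{prop:known}
For $t\ge0$,
\begin{equation}\label{eq:m}
 m(t)=r(t+\tau)^2+a\int_0^t r(t-s)^2\,m(s-\tau)\d s .
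\end{equation}
If $\tau<\pi/2$, then $\int_0^\infty r^2\d t=(1+\sin\tau)/(2\cos\tau)$.
If moreover $a\int_0^\infty r^2\d t<1$, then $m$ tends to zero exponentially fast.
\end{proposition}

Our first theorem is stated in terms of the critical delay
\begin{equation}\label{def:tauc}
 \tau_c(a):=\begin{cases}
 \displaystyle\frac12+\frac12\min_{0<z\le1}\Lambda(a,z), & \frac1{10}\le a<1,\\[2mm]
 \displaystyle 1-\frac a2, & a\ge1,
 \end{cases}
 \qquad \Lambda(a,z):=(z-a)^2+\frac{a(1-a)}z .
\end{equation}
The minimum is attained at the unique root $z\in(a,1)$ of the cubic $2z^2(z-a)=a(1-a)$.

\begin{theorem}\label{thm:explicit}
Let $\tau>0$, $\sigma\ge 0$, and let the initial datum be a nonzero constant.
\begin{enumerate}
\item[(i)] For $\tau\le e^{-1}$, the mean square is nonincreasing on $[0,\infty)$ if and only if $\sigma^2\le2(1-\tau)$.
\item[(ii)] For $\sigma^2\ge1/10$, the mean square is nonincreasing on $[0,\infty)$ if and only if $\tau\le\tau_c(\sigma^2)$.
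\item[(iii)] Whenever the mean square is nonincreasing on $[0,\infty)$, it tends to zero exponentially fast.
\end{enumerate}
\end{theorem}

For comparison, \eqref{cond:H} implies $\sigma<\sqrt{2-\tau}-\sqrt\tau$.
So for small delays it stays below the value $\sigma^2=2$ by a term of order at least $\sqrt\tau$, while the true loss is $2\tau$.
As $\tau\uparrow e^{-1}$, the noise intensity allowed by \eqref{cond:H} shrinks to zero, while the true bound on $\sigma^2$ tends to $2-2/e\approx1.26$.
Moreover, $\tau_c(1/10)\approx0.657$ and $\tau_c(1)=1/2$.
Hence the threshold $e^{-1}$, which is sharp without noise, does not limit monotone decay in the presence of noise.

The second theorem covers all parameter values. Let
\[
 I(\tau):=\{a\ge0:\ m\text{ is nonincreasing on }[0,\infty)\}.
\]
Let $a_*\approx0.3219$ be the unique root of $2a^3(1-a)=(1-2a)^3$ in $(0,1/2)$, and put
\[
 \tau_*:=1-a_*+\frac{a_*^4}{2(1-2a_*)^2}\approx0.7204 .
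\]

\begin{theorem}\label{thm:all}
Let $\tau>0$ and let the initial datum be a nonzero constant.
\begin{enumerate}
\item[(i)] For $\tau>e^{-1}$ and any $\sigma\ge0$, the mean square is nonincreasing on $[0,\infty)$ if and only if it is nonincreasing on $[0,T]$.
\item[(ii)] The set $I(\tau)$ is nonempty if and only if $\tau\le\tau_*$. It is then a compact interval $[a_-(\tau),a_+(\tau)]$, and $a_+(\tau)$ is the largest solution of $\tau_c(a)=\tau$.
\item[(iii)] We have $a_-(\tau)=0$ if and only if $\tau\le e^{-1}$, and
\[
 a_-(\tau)\sim\frac{2\sqrt2}{3\pi e}\,(e\tau-1)^{5/2}\qquad\text{as }\tau\downarrow e^{-1}.
\]
\end{enumerate}
\end{theorem}

By \eqref{eq:m}, $m$ is a polynomial on each interval $[n\tau,(n+1)\tau]$, and it can be computed by the method of steps.
Part (i) is therefore a finite test.
It is needed only for $\sigma^2<1/10$ and $e^{-1}<\tau<2/3$, because Theorem \ref{thm:explicit} and Lemma \ref{lem:two} below decide all other cases.
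In that range we do not give a closed formula for $a_-$.

\begin{convention}
For $t\ge0$ we set
\[
 k(t):=r(t)^2,\qquad M(t):=m(t-\tau),\qquad f(t):=-\dot m(t),\qquad g(t):=2r(t)r(t+\tau)-a\,r(t)^2 ,
\]
and we extend these four functions by zero to $t<0$.
As in \cite{H}, a tilde means a delayed argument, for example $\tk(t)=k(t-\tau)$. A star denotes convolution. We also write
\[
 \eps:=2-2\tau-a,\qquad D:=6-2\tau-5a,\qquad q(t):=\frac{r(t+\tau)}{r(t)}\quad\text{where }r(t)\ne0 .
\]
\end{convention}

\section{Explicit conditions: Proof of Theorem \ref{thm:explicit}}\label{sec:explicit}

By \eqref{eq:m}, $m$ is continuously differentiable on $[0,\infty)$, and differentiation gives the renewal equation
\begin{equation}\label{eq:f}
 f=g+a\,\tk*f .
\end{equation}
We have to decide when $f\ge0$. The kernel is nonnegative, but $g=r^2(2q-a)$ may change sign.
Equation \eqref{eq:m} also says that $M=k+a\tk*M$. Hence, for locally bounded $F$ and $G$ on $[0,\infty)$,
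\begin{equation}\label{eq:res}
 F=G+a\,\tk*F\qquad\Longleftrightarrow\qquad F=G+a\,\widetilde M*G .
\end{equation}
For $t\ge\tau$ and $0\le v\le\tau$ we have $r(t-v)=r(t)+\int_0^v r(t-\tau-s)\d s$.
Inserting this into $r(t+\tau)=r(t)-\int_0^\tau r(t-v)\d v$ yields, for $t\ge\tau$,
\begin{equation}\label{eq:J}
 r(t+\tau)=(1-\tau)r(t)-J(t),\qquad g(t)=\eps r(t)^2-2r(t)J(t),\qquad J(t):=\int_0^\tau(\tau-s)\,r(t-\tau-s)\d s .
\end{equation}
Finally, for $0\le s\le\tau$ we have $r(\tau+s)=1-s$ and $r(2\tau+s)=1-\tau-s+s^2/2$.
With $z:=1-s$, equation \eqref{eq:f} gives
\begin{align}
 f(s)&=\eps+2(\tau-s),\label{eq:f1}\\
 f(\tau+s)&=z\eps+s(2-a-s)(a-1+s)=z\bigl[1-2\tau+(z-a)^2\bigr]+a(1-a).\label{eq:f2}
\end{align}
In particular, $\eps\ge0$ is necessary for monotonicity.

\begin{lemma}\label{lem:r}
Let $\tau<1$, so that $T>2\tau$.
\begin{enumerate}
\item[(i)] On $[0,T)$ the function $r$ is nonincreasing and log-concave, and $q$ is nonincreasing.
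\item[(ii)] If $\eps\ge0$, $t>T$ and $g(t)<0$, then there is $t_0\in(\tau,T)$ with $q(t_0)=q(t)<a/2$ and $t\ge T+t_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Monotonicity of $r$ is clear from \eqref{eq:u}.
Suppose that $r$ is log-concave on $[0,n\tau]\cap[0,T)$, as it is for $n=1$.
On this interval $r(t-v)/r(t)$ is nondecreasing in $t$ for each $v\ge0$.
Hence $q(t)=1-\int_0^\tau r(t-v)/r(t)\d v$ is nonincreasing there.
The function $-\dot r/r$ vanishes on $(0,\tau)$ and equals $1/q(t-\tau)$ on $(\tau,T)$.
So $r$ is log-concave on $[0,(n+1)\tau]\cap[0,T)$, and (i) follows by induction.

(ii) Since $g(t)<0$, we have $r(t)\ne0$ and $q(t)<a/2\le1-\tau=q(\tau)$.
Since $r(T+\tau)<0$, the continuous function $q$ tends to $-\infty$ at the right end of $[0,T)$.
This proves the claim if $v:=t-T\ge T$.
Let $v<T$. The variation of constants formula gives
\[
 -r(T+y)=\int_0^\tau r(y-\theta)\,r(T-\tau+\theta)\d\theta,\qquad y\ge0,
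\]
and this is positive for $y=v$.
By (i), $r(v+\tau-\theta)\ge q(v)r(v-\theta)$ for all $\theta\in[0,\tau]$; for $\theta>v$ the right-hand side is zero.
Therefore $q(t)\ge q(v)$, and we can choose $t_0\in(\tau,v]$.
\end{proof}

\begin{lemma}\label{lem:two}
For $a\ge1/10$, we have $f\ge0$ on $[0,2\tau]$ if and only if $\tau\le\tau_c(a)$.
For $a<1/10$, nonnegativity of $f$ on $[0,2\tau]$ implies $\tau<2/3$.
\end{lemma}

\begin{proof}
For $a\ge1$, formula \eqref{eq:f1} and the first expression in \eqref{eq:f2} show that the condition is $\eps\ge0$.

Let $1/10\le a<1$. If $\tau\le\tau_c(a)$, then taking $z=1$ in \eqref{def:tauc} gives $\eps\ge0$.
Thus $\tau<1$, $f\ge0$ on $[0,\tau]$, and $f(\tau+s)=z[1-2\tau+\Lambda(a,z)]\ge0$.
Conversely, let $\tau>\tau_c(a)$ and let $z$ minimize the convex function $\Lambda(a,\cdot)$.
We have $2(1+a)^2(1-2a)\le27a(1-a)$, because the left-hand side is at most $2$, and is nonpositive for $a\ge1/2$.
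This inequality means $\partial_z\Lambda(a,(1+a)/3)\le0$, so $3z\ge1+a$. Using the cubic equation for $z$, we find
\[
 2\bigl(\tau_c(a)-1+z\bigr)=(1+z-a)(3z-1-a)\ge0 .
\]
Hence $s=1-z$ lies in $[0,\tau]$, and $f(\tau+s)=2z(\tau_c(a)-\tau)<0$.

If $a<1/10$ and $\tau\ge2/3$, then \eqref{eq:f2} gives $f(\tau+\frac23)\le-\frac2{27}+\frac79a-\frac23a^2<0$.
\end{proof}

\begin{lemma}\label{lem:uptoT}
If $a\ge1/10$ and $f\ge0$ on $[0,2\tau]$, then $f\ge0$ on $[0,T)$.
\end{lemma}

\begin{proof}
We have $\eps\ge0$ and $\tau<1$. By the method of steps, it suffices to prove $f(t)\ge0$ for $t\in[2\tau,T)$, assuming $f\ge0$ on $[0,t-\tau]$.
On $(0,\tau)$ the function $Y(s):=r(t-\tau-s)$ is nondecreasing, and $(\tau-s)/f(s)$ is nonincreasing.
Let $y$ be the average of $Y/r(t)$ with respect to the measure $f(s)\d s$ on $[0,\tau]$, whose mass is $\tau(\eps+\tau)$.
Chebyshev's integral inequality gives $J(t)\le\tau^2y\,r(t)/2$.
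By \eqref{eq:f}, \eqref{eq:J} and Jensen's inequality,
\[
 \frac{f(t)}{r(t)^2}\ge\Theta(y):=\eps-\tau^2y+a\tau(\eps+\tau)y^2 .
\]
Lemma \ref{lem:r} gives $y\ge1/q(t-\tau)\ge y_0:=1/(1-\tau)$. Also $\Theta(y_0)=f(2\tau)/r(2\tau)^2\ge0$.
As $\Theta$ is convex, it remains to check $\Theta'(y_0)\ge0$, that is, $2a(\eps+\tau)\ge\tau(1-\tau)$.
This is obvious for $a\ge1/2$. For $1/10\le a\le1/2$ the difference of the two sides equals $(\tau-\frac12-a)^2+3a(1-a)-\frac14>0$.
\end{proof}

\begin{lemma}\label{lem:interval}
For fixed $\tau<1$, the set of $a\ge0$ such that $f\ge0$ on $[0,T)$ is a closed interval, possibly empty.
\end{lemma}

\begin{proof}
We argue as in Descartes' rule of signs. Fix $0<t<t_1<T$ and let $k_0:=k\mathbf 1_{[0,t_1]}$.
Iteration of \eqref{eq:m} shows that on $[0,t_1]$,
\[
 m=k(\cdot+\tau)+\sum_{n\ge1}a^nK_n,\qquad K_1:=k_0*k_0,\qquad K_{n+1}:=K_n*\widetilde k_0 ,
\]
and the sum is finite there.
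Convolution preserves log-concavity \cite{P}, so each $K_n$ is log-concave by Lemma \ref{lem:r}.
If $K_n'(t)>0$, then $K_n$ is nondecreasing on $(-\infty,t]$. So are all later $K_j$, since they are mixtures of right translates of $K_n$.

Thus there is $n_0\ge0$ such that $c_n:=-K_n'(t)$ is nonnegative for $n\le n_0$ and nonpositive for $n>n_0$.
Then $a^{-n_0}\partial_af(t)=\sum_{n\ge1}nc_na^{n-1-n_0}$ is nonincreasing in $a>0$.
Consequently $a\mapsto f(t)$ is quasi-concave, and $\{a\ge0: f(t)\ge0\}$ is a closed interval. Now intersect over $t$.
\end{proof}

For $t>T$ we keep both ends of the convolution in \eqref{eq:f}: the initial part, where $f$ is known, and the most recent part, where the kernel equals one.

\begin{lemma}\label{lem:beyond}
Let $a>0$ and $t>T$. Suppose that $f\ge0$ on $[0,\max\{T,t-\tau\}]$ and $f(t)<0$.
Then $g(t)<0$ and, with $t_0$ from Lemma \ref{lem:r},
\begin{equation}\label{cond:weak}
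 0<a<\tfrac1{10},\qquad e^{-1}<\tau<\tfrac23,\qquad a\eps D<\tau^3,\qquad t_0>2\tau .
\end{equation}
\end{lemma}

\begin{proof}
We have $\eps\ge0$ and $e^{-1}<\tau<1$. By \eqref{eq:f}, $f\ge g$ on $[0,t]$. So $g(t)<0$, and $t\ge T+t_0>3\tau$.
Put $Y(s):=r(t-\tau-s)$, $Z(s):=\int_0^sY$ and $h:=\min\{1,a/\tau\}$.
Since $f\ge\max\{g,0\}$ on $[0,t-\tau]$ and $0\le h(\tau-s)\le a$ for $s\in[0,\tau]$,
\[
 a f(t-\tau-s)\ge h(\tau-s)\,g(t-\tau-s)=h(\tau-s)\bigl[2Y(s)\bigl(r(t)+Z(s)\bigr)-aY(s)^2\bigr].
\]
Note that $\int_0^\tau2(\tau-s)YZ\d s=\int_0^\tau Z^2\d s\ge0$.
In the convolution in \eqref{eq:f} we keep only the values of $f$ on $[0,\tau]$ and on $[t-2\tau,t-\tau]$. With \eqref{eq:J} and \eqref{eq:f1} this gives
\[
 f(t)\ge\eps r(t)^2-2(1-h)r(t)J(t)+a\int_0^\tau\bigl[\eps+(2-h)(\tau-s)\bigr]Y(s)^2\d s .
\]
The right-hand side is nonnegative if $h=1$. Hence $a<\tau$ and $h=a/\tau$, and $\eps\ge0$ gives $a<2/3$.
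Jensen's inequality for the concave function $v/(\eps+(2-h)v)$ and the probability density $2v/\tau^2$ gives
\[
 \int_0^\tau\frac{v^2\d v}{\eps+(2-h)v}\le\frac{\tau^3}{3\eps+2(2-h)\tau}=\frac{\tau^3}D .
\]
Let $j:=J(t)/r(t)=1-\tau-q(t_0)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Psi}
 0>\frac{f(t)}{r(t)^2}\ge\Psi(j):=\eps-2\Bigl(1-\frac a\tau\Bigr)j+\frac{aD}{\tau^3}\,j^2 .
\end{equation}
So the discriminant of $\Psi$ is positive, which implies $a\eps D<\tau^3$.

For $0<\xi\le1$ put $t_\xi:=\tau+\xi\tau$ and
\[
 j_\xi:=1-\tau-q(t_\xi)=\frac{\tau^2\xi(2-\xi)}{2(1-\xi\tau)} .
\]
By \eqref{eq:f}, \eqref{eq:J} and \eqref{eq:f1}, $f(t_\xi)/r(t_\xi)^2=\eps-2j_\xi+a\xi\tau(2-a-\xi\tau)/(1-\xi\tau)^2$.
Using $D=4(1-a)+\eps$ and $(2-\xi)^2\ge1+2(1-\xi)$, we obtain
\begin{align*}
 \frac{(1-\xi\tau)^2}{a\xi\tau}\Bigl(\Psi(j_\xi)-\frac{f(t_\xi)}{r(t_\xi)^2}\Bigr)
 &=a-\xi-\xi\tau(1-\xi)+\frac D4\,\xi(2-\xi)^2\\
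 &\ge(1-\xi)\bigl[a(1-\xi)+\xi(\eps+\tau)\bigr]\ge0 .
\end{align*}
Thus $\Psi(j_\xi)\ge0$. By \eqref{eq:Psi} we must have $t_0>2\tau$, and so $j\ge j_1$.
Convexity of $\Psi$ now forces $\Psi'(j_1)<0$. But
\[
 \tau(1-\tau)\Psi'(j_1)=aD-2(1-\tau)(\tau-a)=2\bigl(\tau-\tfrac12-a\bigr)^2-\tfrac12+6a-7a^2
\]
is positive for $1/10\le a\le2/3$. Hence $a<1/10$, and Lemma \ref{lem:two} gives $\tau<2/3$.
\end{proof}

\textbf{Proof of Theorem \ref{thm:explicit}.}
We begin with (ii). Necessity is contained in Lemma \ref{lem:two}.
If $\tau\le\tau_c(a)$, then Lemmas \ref{lem:two} and \ref{lem:uptoT} give $f\ge0$ on $[0,T)$.
If $T<\infty$, Lemma \ref{lem:beyond} extends this inductively to every interval $[0,T+n\tau]$, because \eqref{cond:weak} fails for $a\ge1/10$.

In (i), necessity follows from \eqref{eq:f1}. Since $T=\infty$, we have $0\in I(\tau)$.
By (ii), $2(1-\tau)\in I(\tau)$, because this number exceeds $1$. Lemma \ref{lem:interval} supplies all intermediate values.

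For (iii), monotonicity gives $\eps\ge0$. So $\tau\le1$ and $a(1+\sin\tau)\le2(1-\tau^2)<2\cos\tau$, and Proposition \ref{prop:known} applies.
\qed

\section{Weak noise: Proof of Theorem \ref{thm:all}}\label{sec:weak}

The main task is to rule out \eqref{cond:weak}. We show that the past of $r$ before $t$ is nearly proportional to its past before $t_0$.
Each of the two ends of the convolution at time $t$ then reproduces a large part of the whole convolution at time $t_0$, and together they exceed it.
We start with a quantitative form of the classical expansion of $r$ over the characteristic roots, see \cite[Chapter 4]{BC}.

\begin{lemma}\label{lem:spectral}
Let $e^{-1}<\tau<2/3$. There is a unique $\beta\in(0,1.1)$ with $\tau e^\alpha=\beta/\sin\beta$, where $\alpha:=\beta\cot\beta$. Put
\[
 \varphi:=\arctan\frac{1-\alpha}\beta,\quad A:=\frac{2\cos\varphi}\beta,\quad P(x):=A\sin(\beta x+\varphi),\quad \rho(x):=e^{\alpha x}r(\tau x),\quad Q:=\rho-P .
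\]
Then
\begin{equation}\label{eq:const}
 \frac\beta{\sin\beta}<1.25,\qquad 0<\varphi\le0.37\beta,\qquad 1-0.37\beta^2\le\alpha<1,\qquad A\sin\beta\ge1.48,
\end{equation}
and, with the Riemann function $\zeta$,
\begin{equation}\label{eq:Q}
 e^{-\alpha x}|Q(x)|\le\frac{\zeta(1+x)}\pi\Bigl(\frac{\tau}{2\pi}\Bigr)^x\qquad\text{for }x>0 .
\end{equation}
In particular, $|Q(x)|\le0.53\cdot5^{-x}$ for $x\ge1$, and $|Q(x)|\le0.39\cdot5^{-x}$ for $x\ge2$.
\end{lemma}

\begin{proof}
The Laplace transform of $x\mapsto r(\tau x)$ is $1/\Delta(z)$, where $\Delta(z)=z+\tau e^{-z}$ has no real zeros.
A point $z$ with $y=\operatorname{Im}z>0$ is a zero exactly when $\sin y>0$, $\operatorname{Re}z=-y\cot y$ and $\tau=H(y):=ye^{-y\cot y}/\sin y$.
We have
\[
 \frac{H'(y)}{H(y)}=\frac{(y-\sin y\cos y)^2+\sin^4y}{y\sin^2y}>0,\qquad H(0+)=e^{-1},\qquad H(1.1)>0.7 .
\]
So the zeros in the upper half-plane are $z_0=-\alpha+i\beta$ and, for each $n\ge1$, at most one $z_n$ with $2\pi n<\operatorname{Im}z_n<(2n+1)\pi$.
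The functions $y/\sin y$ and $(1-y\cot y)/y^2$ are positive and increasing on $(0,\pi)$. At $y=1.1$ they are below $1.25$ and $0.37$, respectively. This gives \eqref{eq:const}.

We invert the transform along $\operatorname{Re}z=1$ and close the contour to the left along $\operatorname{Im}z=\pm2\pi n$.
On these half-lines $|\Delta|\ge|\operatorname{Im}\Delta|=2\pi n$, so for $x>0$ their contribution vanishes as $n\to\infty$. Hence
\[
 r(\tau x)=2\operatorname{Re}\sum_{n\ge0}\frac{e^{z_nx}}{1+z_n}.
\]
The term $n=0$ is $e^{-\alpha x}P(x)$. For $n\ge1$ we have $|e^{z_n}|=\tau/|z_n|\le\tau/(2\pi n)$ and $|1+z_n|\ge2\pi n$, which gives \eqref{eq:Q}.
The last claim follows from $\tau e^\alpha/(2\pi)<1/5$.
\end{proof}

In the next two lemmas we assume the hypotheses of Lemma \ref{lem:beyond}, so that \eqref{cond:weak} holds. We set
\[
 L:=t_0-\tau\in(\tau,T-\tau),\qquad\kappa:=\frac{r(t)}{r(t_0)},\qquad X(v):=\frac{r(t-t_0+v)}\kappa .
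\]
Since $q(t)=q(t_0)$, the functions $X$ and $r$ agree at $t_0$ and at $t_0+\tau$.

\begin{lemma}\label{lem:compare}
We have $X^2\ge0.78\,k$ on $[\tau,L]$, $X^2\le1.57\,k$ on $[0,L]$, and
\begin{equation}\label{eq:tail}
 \int_v^LX^2\d s\ge0.73\int_v^Lk\d s\qquad\text{for all }v\in[0,L].
\end{equation}
\end{lemma}

\begin{proof}
Put $x_0:=t_0/\tau>2$, $x_T:=T/\tau$ and $d:=(t-t_0)/\tau\ge x_T$.
The function $r$ is nonincreasing on $[0,3\tau]$, and $r(5\tau/2)=1-3\tau/2+\tau^2/8>0$. So $x_T>5/2$, and $|Q|\le0.007$ on $[x_T,\infty)$.

\emph{Step 1: $\beta(x_0+2)+\varphi>\pi$.}
Otherwise $P(x_0+1)\ge A\sin\beta$ and $P(x_0)=2\cos\beta\,P(x_0+1)-P(x_0+2)\le2P(x_0+1)$.
As $|Q|\le0.02$ on $[2,\infty)$, this gives $\rho(x_0)\le3\rho(x_0+1)$. Then $q(t_0)\ge1/(3e)>a/2$, a contradiction.

\emph{Step 2: $X$ is close to the principal mode.}
By Step 1 and \eqref{eq:const},
\[
 \frac{0.39\,(5^{-x_0}+5^{-x_0-1})}{\sin\beta}\le0.468\cdot1.25\cdot\frac{(x_0+2.37)\,5^{-x_0}}\pi\le0.033 .
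\]
Let $\nu:=\kappa e^{\alpha d}$ and $S(y):=P(d+y)-\nu P(y)$. At $y=x_0$ and $y=x_0+1$ we have $\rho(d+y)=\nu\rho(y)$, that is, $S(y)=\nu Q(y)-Q(d+y)$.
Since $S$ is a sinusoid of frequency $\beta$,
\[
 \sup|S|\le\frac{|S(x_0)|+|S(x_0+1)|}{\sin\beta}\le0.033\,(|\nu|+5^{-d})\le0.033|\nu|+0.001 .
\]
Also $A\le|\nu|A+\sup|S|$ and $A\ge1.48$, so $|\nu|\ge1/2$. Therefore, for $y\ge0$,
\begin{equation}\label{eq:XP}
 |e^{\alpha y}X(\tau y)-P(y)|=\frac{|S(y)+Q(d+y)|}{|\nu|}\le0.033+2(0.001+0.007)<0.05 .
\end{equation}

\emph{Step 3: the interval $[\tau,L]$.}
From $\rho(x_T)=0$ we get $|P(x_T)|\le0.007$. The addition formula for the sine gives $|P(x_T-1)|\ge A\sin\beta-0.014$.
Since $|Q(x_T-1)|\le0.05$, we find $\rho(x_T-1)\ge1.4$. Also $\rho(1)=e^\alpha\ge1.4$.
By log-concavity, $\rho\ge1.4$ on $[1,x_T-1]$. On this interval $|Q|\le0.106$.
So \eqref{eq:XP} gives $|X/r-1|\le0.156/1.4<0.112$ on $[\tau,L]$, and both pointwise bounds hold there.

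\emph{Step 4: the interval $[0,\tau]$.}
Here $k=1$. Let $p(y):=e^{-\alpha y}P(y)$, so that $|X(\tau y)-p(y)|<0.05$ by \eqref{eq:XP}.
We have $p'(y)=-\tau p(y-1)$ and $p''(y)=\tau^2p(y-2)$. Hence $p$ is positive and concave on $[0,1]$, with its maximum at $y=1-\varphi/\beta\ge0.63$.
By \eqref{eq:const} and $\sin\beta/\beta\le e^{-\beta^2/6}$,
\[
 \max_{[0,1]}p\le\frac{2\sin\beta}\beta\,e^{-0.63\alpha}\le2\exp(-0.63+0.07\beta^2)<1.2 .
\]
So $X^2\le1.25^2<1.57$ on $[0,\tau]$.
Next, \eqref{eq:Q} gives $|p(1)-1|\le\tau/12$ and $|p(2)-(1-\tau)|\le0.0065\,\tau$.
Thus both $p(1)$ and $\int_0^1p\d y=(p(1)-p(2))/\tau$ are at least $0.91$.
The average of $p$ over $[y,1]$ is a concave function of $y\in[0,1]$, so it is also at least $0.91$.
By Jensen's inequality, the average of $X^2$ over any interval $[v,\tau]\subset[0,\tau]$ is at least $0.86^2>0.73$.
Together with Step 3 this proves \eqref{eq:tail}.
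\end{proof}

\begin{lemma}\label{lem:convex}
The function $f$ is nonincreasing on $[0,L]$. Moreover, $N:=(k*f)(L)$ and $V:=a(k*M)(L)$ satisfy
\[
 V\le0.4\,N,\qquad r(t_0)^2\le0.75\,N .
\]
\end{lemma}

\begin{proof}
We first show that $\omega:=q(L-\tau)=r(L)/r(L-\tau)$ satisfies
\begin{equation}\label{eq:omega}
 \frac{\omega^2}{1+\omega}\ge a .
\end{equation}
As is customary in oscillation theory \cite{GL}, the ratio is bounded using positivity one delay later, here $r(L+\tau)>0$.
If $L\le2\tau$, then $\omega\ge1-\tau$ and $0<2r(L+\tau)=\omega^2+1-2\tau\le\omega^2+2\omega-1$.
So $\omega>\sqrt2-1$, and $\omega^2/(1+\omega)>0.12>a$.
If $L>2\tau$, then $J(L)\ge\tau^2r(L-\tau)/2$, and \eqref{eq:J} gives $\omega\ge\tau^2/(2-2\tau)$.
By \eqref{cond:weak} we have $(1-\tau)^2<0.4$, $\eps\ge1.7(1-\tau)$ and $\tau D\ge\tau(5.5-2\tau)\ge1.75$. Hence
\[
 \frac{\omega^2}{1+\omega}\ge\frac{\tau^4}{2(1-\tau)\bigl(1+(1-\tau)^2\bigr)}\ge\frac{\tau^4}{2.8(1-\tau)}\ge\frac{\tau^3}{\eps D}>a .
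\]

Differentiating \eqref{eq:f}, we see that $F=-\dot f$ solves \eqref{eq:res} with
\[
 G=2r^2+2\tr\,r(\cdot+\tau)-2ar\tr-a(2-a)\tr^{\,2}\ge2\bigl(r^2-ar\tr-a\tr^{\,2}\bigr)\qquad\text{on }[0,L].
\]
On $[0,\tau)$ we have $\tr=0$, and on $[\tau,L]$ we have $r/\tr\ge\omega$. So $G\ge0$ by \eqref{eq:omega}, and $f$ is nonincreasing on $[0,L]$.

Comparing \eqref{eq:f} with \eqref{eq:res} gives $k*f=M*g$. Therefore
\[
 N+V=\int_0^L2q(v)k(v)M(L-v)\d v .
\]
On $[0,L-\tau]$ we have $2q\ge\omega$. On $[L-\tau,L]$ we have $M(L-v)=1$, and
\[
 \int_{L-\tau}^L2qk\d v=r(L)^2-r(L+\tau)^2\ge r(L)\int_{L-\tau}^Lr\d v\ge\omega\int_{L-\tau}^Lk\d v .
\]
Thus $N+V\ge\omega V/a$. Since $\omega(\omega-a)\ge a>8.75a^2$, we have $\omega\ge3.5a$, and so $V\le0.4N$.

Finally, $r(t_0)^2=q(L)^2k(L)\le(1-\tau)^2k(L)\le0.4\,k(L)$, while
\[
 N\ge k(L)\int_0^\tau f\d s=\tau(2-a-\tau)\,k(L)\ge0.56\,k(L). \qedhere
\]
\end{proof}

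\textbf{Proof of Theorem \ref{thm:all}.}
(i) Let $f\ge0$ on $[0,T]$. Then $a>0$, since for $a=0$ we have $f=g<0$ on $(T-\tau,T)$.
Suppose that $f$ takes a negative value. Then some $t>T$ satisfies the hypotheses of Lemma \ref{lem:beyond}.

Put $s_0:=t-t_0$, so that $L<s_0<t-\tau$. The function $F(v):=f(s_0+v)$, $v\ge0$, solves \eqref{eq:res} with
\[
 G(v)=g(s_0+v)+a\int_0^{s_0}\tk(s_0+v-s)f(s)\d s\ge g(s_0+v).
\]
We evaluate the second equation of \eqref{eq:res} at $v=t_0$. Since $g(t)=\kappa^2g(t_0)$, we obtain
\[
 \frac{f(t)}{\kappa^2}\ge g(t_0)+a(I_1+I_2-I_3),
\]
where
\[
 I_1:=\int_0^LX(v)^2f(L-v)\d v,\quad I_2:=\int_0^LM(s)\,\frac{\mathrm d}{\mathrm ds}X(t_0-s)^2\d s,\quad I_3:=a\int_0^LM(s)X(L-s)^2\d s .
\]
By Lemma \ref{lem:convex}, the weight $f(L-v)$ is nonnegative and nondecreasing in $v$. So \eqref{eq:tail} gives $I_1\ge0.73N$.
Lemma \ref{lem:compare} gives $I_3\le1.57V$.
In $I_2$ we integrate by parts and use $M(L)=m(L)+\int_{L-\tau}^Lf\d s$:
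\[
 I_2=M(L)X(\tau)^2-r(t_0)^2+\int_0^{L-\tau}f(s)X(L-s)^2\d s\ge0.78\bigl(m(L)+N\bigr)-r(t_0)^2 .
\]
By \eqref{eq:m} and \eqref{eq:f}, $m(L)=r(t_0)^2+V$ and $f(t_0)=g(t_0)+aN$. With Lemma \ref{lem:convex} we conclude that
\[
 \frac{f(t)}{\kappa^2}\ge f(t_0)+a\bigl(0.51N-0.22\,r(t_0)^2-0.79V\bigr)\ge f(t_0)+0.029\,aN\ge0 .
\]
This contradicts $f(t)<0$.

(ii) By Lemma \ref{lem:two}, $a\in I(\tau)$ implies $\tau<2/3$ if $a<1/10$, and $\tau\le1/2$ if $a\ge1$.
For the other values of $a$ we maximize $\tau_c$.
On $[0,1]\times(0,1]$ the function $\Lambda$ is concave in $a$ and convex in $z$. Its critical points are given by
\[
 2z^2(z-a)=a(1-a),\qquad 2z(z-a)=1-2a .
\]
These equations hold at $a_*$ and $z_*:=a_*(1-a_*)/(1-2a_*)\approx0.613$. So $(a_*,z_*)$ is a saddle point, and
\[
 \max\tau_c=\tau_c(a_*)=\tfrac12+\tfrac12\Lambda(a_*,z_*)=\tau_* .
\]
By Theorem \ref{thm:explicit}, $I(\tau)$ is empty for $\tau>\tau_*$ and contains $a_*$ for $\tau\le\tau_*$.
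In the latter case it is a compact interval by (i), Lemma \ref{lem:interval} and $\eps\ge0$.
The formula for $a_+$ follows from Theorem \ref{thm:explicit}(ii) and the continuity of $\tau_c$.

(iii) We have already seen that $0\in I(\tau)$ exactly when $T=\infty$.
Let $\tau\downarrow e^{-1}$. In the notation of Lemma \ref{lem:spectral}, $\beta\to0$ and $\log(e\tau)=\beta^2/2+O(\beta^4)$.
The remainder $Q$ is uniformly bounded on $[0,\infty)$, so $\beta\rho(x)=2\sin\beta x+o(1)$ uniformly in $x\ge0$.
Put $x_1:=(\pi-\varphi)/\beta$. By Lemma \ref{lem:spectral}, $\rho>0$ on $[0,x_1-1]$, and $\rho(x_1+y)\to-2y$ locally uniformly in $y$.
Hence $x_T=T/\tau$ satisfies $x_T-x_1\to0$.

Fix $\gamma>0$ and let $a=\gamma\beta^5$. By \eqref{eq:f}, the function $\Phi(x):=\frac12e^{\alpha(2x+1)}f(\tau x)$ solves
\[
 \Phi(x)=\rho(x)\rho(x+1)-\frac a2e^\alpha\rho(x)^2+a\tau e^{2\alpha}\int_0^x\rho(x-1-s)^2\,\Phi(s)\d s .
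\]
On $C[0,x_T]$ the integral operator in this equation has norm $O(\beta^2)$.
Thus $\beta^2\Phi(x)=4\sin^2\beta x+o(1)$ uniformly on $[0,x_T]$.
Inserting this into the integral, we get, uniformly for $y\in[-2,0]$,
\[
 \Phi(x_T+y)\to4y(y+1)+16e\gamma\int_0^\pi\sin^4\theta\d\theta=(2y+1)^2-1+6\pi e\gamma .
\]
If $6\pi e\gamma<1$, then $f(T-\tau/2)<0$ for small $\beta$, so $a\notin I(\tau)$.

If $6\pi e\gamma>1$, then $f>0$ on $[T-2\tau,T]$ for small $\beta$.
Moreover $q(T-2\tau)\to1/(2e)$, so $g\ge0$ on $[0,T-2\tau]$ by Lemma \ref{lem:r}, and $f\ge0$ there by \eqref{eq:res}.
Part (i) then gives $a\in I(\tau)$. Since $I(\tau)$ is an interval,
\[
 a_-(\tau)\sim\frac{\beta^5}{6\pi e}\sim\frac{2\sqrt2}{3\pi e}\,(e\tau-1)^{5/2},
\]
as claimed.
\qed

\begin{thebibliography}{99}

\bibitem{AL} J. A. D. Appleby, E. Lawless: \emph{Mean square asymptotic stability characterisation of perturbed linear stochastic functional differential equations.} arXiv:2304.08161.

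\bibitem{AMR} J. A. D. Appleby, X. Mao, M. Riedle: \emph{Geometric Brownian motion with delay: mean square characterisation.} Proc. Amer. Math. Soc. 137 (2009), 339--348. Theorem numbers refer to arXiv:math/0703837.

\bibitem{AT} J. A. D. Appleby, W. Tai: \emph{Mean-square stability of multidimensional stochastic differential equations with delayed diffusion.} arXiv:2611.41575.

\bibitem{BC} R. Bellman, K. L. Cooke: \emph{Differential-Difference Equations.} Academic Press, New York, 1963.

\bibitem{GL} I. Gy\H{o}ri, G. Ladas: \emph{Oscillation Theory of Delay Differential Equations with Applications.} Clarendon Press, Oxford, 1991.

\bibitem{H} J. Ha\v{s}kovec: \emph{Asymptotic and exponential decay in mean square for delay geometric Brownian motion.} Appl. Math. 67 (2022), 471--483; arXiv:2005.03752.

\bibitem{KM} U. K\"uchler, B. Mensch: \emph{Langevin's stochastic differential equation extended by a time-delayed term.} Stochastics Stochastics Rep. 40 (1992), 23--42.

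\bibitem{MN} M. C. Mackey, I. G. Nechaeva: \emph{Solution moment stability in stochastic differential delay equations.} Phys. Rev. E 52 (1995), 3366--3376.

\bibitem{P} A. Pr\'ekopa: \emph{On logarithmic concave measures and functions.} Acta Sci. Math. (Szeged) 34 (1973), 335--343.

\bibitem{Smith} H. Smith: \emph{An Introduction to Delay Differential Equations with Applications to the Life Sciences.} Springer, New York, 2011.

\bibitem{WLL} Z. Wang, X. Li, J. Lei: \emph{Second moment boundedness of linear stochastic delay differential equations.} arXiv:1210.2809.

\end{thebibliography}

\end{document}
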